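\documentclass[a4paper,10pt]{article}

\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amsthm,amssymb,enumerate}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defin}[thm]{Definition}

\begin{document}

\title{A note on the convergence of spectral value iteration:\\ all subspaces and most subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Value iteration on $N$ states, projected on a subspace of dimension $K$, has been claimed to converge for every discount factor $\alpha<1$. We show that the exact range valid for all chains and subspaces is $\alpha<2/(1+\sqrt N)$, but that, for $K\le N/2$, every chain gives convergence on all but a vanishing fraction of the subspaces if and only if $K=o((1-\alpha)N)$. For every $K$ and every $\alpha\ge 1/2$, we determine the largest possible fraction of exceptions up to constants in the exponent.
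\end{abstract}

\section{Introduction}

The note \cite{Maran} studies the algorithm of \cite{Liu}, which evaluates a policy on $N$ states by projecting value iteration orthogonally on a subspace of dimension $K$. Its main result states that the range $[0,1/\sqrt N)$ of discount factors $\alpha$ for which \cite{Liu} guarantees convergence can be replaced by $[0,1)$.

The proof uses the identity $\rho(U^TPU)=\rho(P)$, which fails when $U$ is not square. The statement fails too, as a two-state example of Tsitsiklis and Van Roy \cite{TV96} already shows. We will see that the largest range valid for all chains and all subspaces is only $[0,2/(1+\sqrt N))$.

Our main result is that the conclusion of \cite{Maran} is nevertheless true for most subspaces, with no assumption on the chain. If $K\le N/10$ and $q\ge2$, then on all but a fraction $19\cdot 3^{-q}$ of the subspaces the algorithm converges in the whole range
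$$\bigg[0,\ 1-2000\,\frac{q(K+q)}{N}\bigg],$$
which grows with the state space instead of shrinking. For instance, with $N=10^8$ as in \cite{Maran} and $K=100$, the worst-case range stops near $2\cdot10^{-4}$, while at $\alpha=0.95$ fewer than one subspace in $10^8$ fails (take $q=20$). Theorem \ref{main} gives the bound for every $K$, together with a lower bound of the same form.

The guarantees we know for $\alpha$ near $1$ either reweight the projection according to the chain \cite{TV97,LK}, or impose structure, such as approximate invariance or positive definiteness of the subspace \cite{GB}, or reversibility with nearly stationary weights \cite{OGB}. The necessary and sufficient conditions in \cite{GB,WGP} are in terms of the projected matrix, and do not say how often they are met. The location of the eigenvalues of a matrix compressed to a random subspace is among the open questions in \cite[Section 3.3]{Open}, and Shah \cite{Shah} has bounded the area of the pseudospectrum of such compressions. We locate these eigenvalues for stochastic matrices. A bound on the Euclidean norm would not suffice, since this norm can typically be as large as $K/\sqrt N$.

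We control the spectral radius through a determinant, an idea taken from the work on matrices with independent entries in \cite{BCG} (see also \cite{HLo}). The main step, Proposition \ref{det}, is a finite-dimensional counterpart of the theorem of Haagerup and Larsen \cite{HL} on the spectral radius of a product of free centered operators.

\section{Spectral radius of a compression}

We write $\rho$ for the spectral radius, $\|\cdot\|_2$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\one$ for the vector of ones. For a random scalar, vector or matrix $Z$, put $\|Z\|_{L^q}:=(\E\|Z\|_F^q)^{1/q}$. Gaussian matrices and vectors have independent real standard entries. Throughout, $1\le K<N$.

\begin{defin}
A compression of $P\in\R^{N\times N}$ is a matrix $U^TPU$, where $U\in\R^{N\times K}$ and $U^TU=I$. Its spectrum depends only on $P$ and on the projection $\Pi=UU^T$. We call $U$ and $\Pi$ uniform if the range of $U$ has the rotation invariant distribution on the subspaces of dimension $K$.
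\end{defin}

The next elementary statement replaces the identity used in \cite{Maran}. The number $\omega(P)$ is the numerical radius of $P$ \cite{GTZ}. The role of the symmetric part of $P$ in stability is discussed in \cite{GB}.

\begin{prop}\label{worst}
Let $P$ be stochastic and let $\omega(P)$ be the largest eigenvalue of $(P+P^T)/2$. For each $K$,
$$\max_U\rho(U^TPU)=\omega(P),\qquad 1\le\omega(P)\le\frac{1+\sqrt N}{2}.$$
The lower bound is attained exactly when $P$ is doubly stochastic, and the upper bound is attained by $P=\one e_1^T$.
\end{prop}
\begin{proof}
An eigenvalue of $U^TPU$ has the form $z^*Pz$ with $\|z\|_2=1$, and $|z^*Pz|\le|z|^TP|z|\le\omega(P)$. Let $x\ge0$ be a unit vector with $x^TPx=\omega(P)$. Since $Px-\omega(P)x$ is orthogonal to $x$, some subspace of dimension $K$ contains $x$ and is orthogonal to $Px-\omega(P)x$. The compression to it has the eigenvalue $\omega(P)$.

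If $x_i$ is the largest entry of $x$, then $x^TPx\le x^T\one e_i^Tx$, and the nonzero eigenvalues of the symmetric part of $\one e_i^T$ are $(1\pm\sqrt N)/2$. Finally, $\one^TP\one=N$ gives $\omega(P)\ge1$, and equality forces $(P+P^T)\one=2\one$, that is, $P^T\one=\one$. Conversely, in that case $(P+P^T)/2$ is stochastic.
\end{proof}

For uniform subspaces we need some multilinear algebra. Let $\Lambda^jM$ be the matrix of the $j\times j$ minors of $M$. It is multiplicative in $M$, and $\det(I+M)=\sum_j\tr\Lambda^jM$. Let $\mathcal A_j$ be the space of operators on $\Lambda^j\CC^N$, with the Frobenius inner product. Let $a_i^*v=e_i\wedge v$, with adjoint $a_i$, and define
$$LT:=\sum_i a_i^*Ta_i,\qquad DT:=\sum_i a_iTa_i^*,\qquad D_m:=D^m/m!.$$
The maps $L$ and $D$ are adjoint to each other; $L$ raises $j$ by one and $D$ lowers it. Put $\mathcal T_j:=\mathcal A_j\cap\ker D$, and let $\pi$ be the orthogonal projection on $\ker D$, so that $\pi L=0$.

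The following decomposition is classical \cite{Kul}. From $a_ia_l^*+a_l^*a_i=\delta_{il}$ one gets $DL-LD=N-2j$ on $\mathcal A_j$. Hence, for $T\in\mathcal T_j$,
$$DL^mT=m(N-2j-m+1)L^{m-1}T.$$
It follows that the spaces $L^m\mathcal T_j$ are mutually orthogonal, that they vanish if $2j+m>N$, and that otherwise $\|L^mT/m!\|_F^2=\binom{N-2j}{m}\|T\|_F^2$. Those with $j+m=\ell$ span $\mathcal A_\ell$, because $\mathcal A_\ell=\mathcal T_\ell\oplus L\mathcal A_{\ell-1}$. So for $Z,Z'\in\mathcal A_\ell$,
\begin{equation}\label{parseval}
\langle Z,Z'\rangle=\sum_{j+m=\ell,\ 2j+m\le N}\binom{N-2j}{m}^{-1}\langle\pi D_mZ,\pi D_mZ'\rangle.
\end{equation}
We also have, for $M\in\CC^{N\times N}$,
\begin{align}
\sum_m t^mD_m\Lambda^{j+m}M&=\det(I+tM)\,\Lambda^j\big(M(I+tM)^{-1}\big),\label{gen}\\
\Lambda^j(M+tI)&=\sum_m\frac{t^m}{m!}L^m\Lambda^{j-m}M.\label{shift}
\end{align}
Both are immediate for diagonal $M$. They extend to all $M$ by density, since $L$ and $D$ commute with changes of basis of $\CC^N$.

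\begin{prop}\label{moment}
Let $\Pi$ be a uniform projection of rank $d<N$, and let $0\le j\le d$, $T\in\mathcal T_j$, $q\ge2$. Then
$$\|\tr(T\Lambda^j\Pi)\|_{L^q}\le\sqrt{j!}\,\bigg(\frac{2\sqrt{q(d+q)}}{N-d}\bigg)^j\|T\|_F.$$
\end{prop}
\begin{proof}
Let $G,H$ be independent $N\times d$ Gaussian matrices, and put
$$\Phi(G,H):=\tr\big(T\Lambda^j(GH^T)\big)=\sum_{|J|=j}h_J^TTg_J,$$
where $g_J$ and $h_J$ are the wedge products of the columns indexed by $J$. The matrix $U=G(G^TG)^{-1/2}$ is uniform and independent of $G^TG$, and $\E\Lambda^j(G^TG)=\frac{N!}{(N-j)!}I$. Thus, with $\Pi=UU^T$,
$$\E[\Phi(G,G)\mid U]=\frac{N!}{(N-j)!}\tr(T\Lambda^j\Pi).$$

For $i\in J$, the term $h_J^TTg_J$ is a bilinear form $\beta(g_i,h_i)$ in the $i$-th columns, and $\sum_l\beta(e_l,e_l)=0$ because $DT=0$. So the mean of $\beta(g_i+h_i,g_i-h_i)$ over $h_i$ is $\beta(g_i,g_i)$. Integrating one column at a time, we get $\E[\Phi(G+H,G-H)\mid G]=\Phi(G,G)$. Since $(G\pm H)/\sqrt2$ are independent Gaussian matrices, two uses of Jensen's inequality give
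\begin{equation}\label{dec}
(N-d)^j\|\tr(T\Lambda^j\Pi)\|_{L^q}\le\|\Phi(G,G)\|_{L^q}\le2^j\|\Phi(G,H)\|_{L^q}.
\end{equation}

By hypercontractivity \cite[Chapter 5]{Jan}, the $L^q$ norm of a polynomial of degree $j$ in Gaussian variables is at most $(q-1)^{j/2}$ times its $L^2$ norm. We apply this in $H$, for fixed $G$. As $\E h_Jh_{J'}^T=j!\,\delta_{JJ'}I$, we obtain
\begin{equation}\label{hyper}
\|\Phi(G,H)\|_{L^q}\le q^{j/2}\sqrt{j!}\,\|T\Lambda^jG\|_{L^q}.
\end{equation}

To bound the last factor, note that for a Gaussian vector $\gamma\in\R^d$, a real matrix $M$ and a real vector $\xi$,
\begin{equation}\label{heat}
\|\xi+M\gamma\|_{L^q}^2\le\|\xi\|_2^2+(d+q)\|M\|_2^2.
\end{equation}
Indeed, the Laplacian of $x\mapsto\|\xi+Mx\|_2^q$ is at most $q(d+q-2)\|M\|_2^2\|\xi+Mx\|_2^{q-2}$. By the heat equation and H\"older's inequality, $\phi(s):=\E\|\xi+\sqrt sM\gamma\|_2^q$ satisfies $\phi'\le\frac q2(d+q)\|M\|_2^2\phi^{1-2/q}$, which integrates to \eqref{heat}.

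Now let $\gamma_1,\dots,\gamma_N$ be the rows of $G$, and $\gamma_Q$ the wedge product of those indexed by $Q$. For real numbers $t_Q$, we claim that
$$\Big\|\sum_{|Q|=j}t_Q\gamma_Q\Big\|_{L^q}^2\le(d+q)^j\sum_Qt_Q^2.$$
This is proved for all $j$ by induction on the number of rows. Write the sum as $\xi+\zeta\wedge\gamma_N$, where $\xi$ and $\zeta$ are sums of the same kind, of degrees $j$ and $j-1$, in the earlier rows. The map $x\mapsto\zeta\wedge x$ has norm at most $\|\zeta\|_2$. So \eqref{heat}, applied conditionally, and Minkowski's inequality in $L^{q/2}$ bound the left side by $\|\xi\|_{L^q}^2+(d+q)\|\zeta\|_{L^q}^2$, as required.

Applying the claim to the real and imaginary parts of each row of $T$, and using Minkowski's inequality again, we find $\|T\Lambda^jG\|_{L^q}^2\le(d+q)^j\|T\|_F^2$. Together with \eqref{dec} and \eqref{hyper}, this ends the proof.
\end{proof}

The next estimate requires no bound on the operator norm of $Y$.

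\begin{prop}\label{det}
Let $\Pi$ be a uniform projection of rank $d\le N/10$, let $X:=\Pi-\frac dNI$, and let $Y\in\CC^{N\times N}$ have trace zero. If $q\ge2$ and
$$\sigma:=\frac{\sqrt{q(d+q)}}{N}\|Y\|_F\le\frac1{50},$$
then $\|\det(I+XY)-1\|_{L^q}\le 50\sigma/3$.
\end{prop}
\begin{proof}
Put $\theta=d/N$ and $y=\|Y\|_F$; we may assume $y>0$. Up to a multiple of the identity, $X(I+tX)^{-1}$ equals $\Pi/\big((1+(1-\theta)t)(1-\theta t)\big)$. By \eqref{gen}, \eqref{shift} and $\pi L=0$, the operator $\pi D_m\Lambda^{j+m}X$ therefore vanishes for $j>d$, and equals $\kappa_{j,m}\pi\Lambda^j\Pi$ for $j\le d$, where
$$\sum_m\kappa_{j,m}t^m=(1+(1-\theta)t)^{d-j}(1-\theta t)^{N-d-j}.$$
Let $T_{j,m}:=\pi D_m\Lambda^{j+m}Y\in\mathcal T_j$. Since $\det(I+XY)=\sum_\ell\langle\Lambda^\ell X,\Lambda^\ell Y\rangle$, formula \eqref{parseval} gives
\begin{equation}\label{expansion}
\det(I+XY)=\sum_{j=0}^d\sum_{m=0}^{N-2j}\binom{N-2j}{m}^{-1}\kappa_{j,m}\tr(T_{j,m}\Lambda^j\Pi).
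\end{equation}
The term $j=m=0$ equals $1$.

If $\tr M=0$, then $\|I+tM\|_F^2=N+|t|^2\|M\|_F^2$. Since $s\le e^{(s^2-1)/2}$, any product of $N-i$ of the singular values of $I+tM$ is then at most $\exp\big((i+|t|^2\|M\|_F^2)/2\big)$. We use this twice. The generating polynomial of the $\kappa_{j,m}$ is a product of $N-2j$ eigenvalues of the normal matrix $I+tX$, and $\|X\|_F^2\le d$. The operator norm of $\det(I+tY)\Lambda^j\big((I+tY)^{-1}\big)$ is a product of $N-j$ singular values of $I+tY$. Moreover $\|\Lambda^jY\|_F^2\le y^{2j}/j!$, the left side being an elementary symmetric function of the squared singular values of $Y$. By \eqref{gen} and continuity, for all $t\in\CC$,
$$\Big|\sum_m\kappa_{j,m}t^m\Big|\le e^{j+|t|^2d/2},\qquad \Big\|\sum_mT_{j,m}t^m\Big\|_F\le\frac{y^j}{\sqrt{j!}}\,e^{(j+|t|^2y^2)/2}.$$
Cauchy's estimates on the circles $|t|^2=m/d$ and $|t|^2=m/y^2$ give
$$|\kappa_{j,m}|\le e^j\Big(\frac{ed}{m}\Big)^{m/2},\qquad\|T_{j,m}\|_F\le\frac{e^{j/2}y^j}{\sqrt{j!}}\Big(\frac{ey^2}{m}\Big)^{m/2},$$
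where the last factors are $1$ for $m=0$. Also $\binom{N-2j}{m}\ge(0.8N/m)^m$. By Proposition \ref{moment}, the $L^q$ norm of the term $(j,m)$ in \eqref{expansion} is at most
$$\bigg(\frac{2e^{3/2}\sqrt{q(d+q)}\,y}{0.9N}\bigg)^j\bigg(\frac{e\sqrt d\,y}{0.8N}\bigg)^m\le(10\sigma)^j(2.5\sigma)^m.$$
The sum over $(j,m)\ne(0,0)$ is at most $12.5\sigma/(1-12.5\sigma)\le50\sigma/3$.
\end{proof}

We can now locate the spectrum of a uniform compression. The change of variable \eqref{subord} below is the subordination relation for free compressions (see \cite{BB}), used here as an exact identity in finite dimension.

\begin{prop}\label{spectrum}
Let $P$ be stochastic, $U$ uniform, $A:=U^TPU$ and $q\ge2$. Put
$$\tau:=\frac{\tr P}{N},\qquad d:=\min\{K,N-K\},\qquad\eta:=\frac{q(d+q)}{N}.$$
\begin{enumerate}[(i)]
\item If $K\le N/10$, then with probability at least $1-19\cdot3^{-q}$ every eigenvalue $\lambda$ of $A$ satisfies
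$$|\lambda-\tau|\le84\sqrt{(1-\tau)\eta}+57\eta,$$
and in particular $\rho(A)\le1+2000\eta$.
\item If $K\ge9N/10$ and $0<\alpha\le1-300\sqrt\eta$, then $\alpha\rho(A)<1$ with probability at least $1-2\cdot3^{-q}$.
\end{enumerate}
\end{prop}
\begin{proof}
If $\tau=1$ then $P=I$, so assume $\tau<1$. Let $\theta=K/N$ and $\Pi=UU^T$. For $|w|<1$ define
$$R:=(I-wP)^{-1},\qquad f:=\frac{\tr R}{N},\qquad b:=\frac{1-1/f}{w},\qquad Y:=\frac{I-R/f}{\theta}.$$
The eigenvalues of $P$ lie in the closed unit disc, so $\operatorname{Re}f>1/2$, that is, $|1-1/f|<1$. By Schwarz's lemma $b$ is analytic with $|b|\le1$, and $b(0)=\tau$. Clearly $\tr Y=0$.

Let $F(w):=\det(I+(\Pi-\theta I)Y)$, an analytic function of $w$. We have
$$\big(I+(\Pi-\theta I)Y\big)\,fR^{-1}=I+\theta^{-1}\Pi(fR^{-1}-I).$$
Using $\det(I+UZ)=\det(I+ZU)$, we get
$$F(w)\det(fR^{-1})=(f/\theta)^K\det\big((\theta+(1-\theta)wb)I-wA\big).$$
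Thus $F(w)=0$ whenever an eigenvalue $\lambda$ of $A$ satisfies
\begin{equation}\label{subord}
\lambda w=\theta+(1-\theta)wb(w).
\end{equation}
The function $|F-1|^q$ is subharmonic and equals $1$ at a zero of $F$. Bounding the Poisson kernel and using Markov's inequality, we find for $0<r_0<r<1$
\begin{equation}\label{zeros}
\PP(F\text{ has a zero in }|w|\le r_0)\le\frac{r+r_0}{r-r_0}\int_0^{2\pi}\E|F(re^{i\varphi})-1|^q\,\frac{d\varphi}{2\pi}.
\end{equation}

(i) Put $s=\sqrt{(1-\tau)\eta}$, $r=\theta/(75s+100\theta)\le1/100$ and $r_0=0.9r$, and let $|w|=r$. Row $i$ of $P-I$ has $\ell_1$ norm $2(1-P_{ii})$ and Euclidean norm at most $\sqrt2(1-P_{ii})$. The rows of $R-I$ have $\ell_1$ norm at most $r/(1-r)\le1/99$. As $\sum_i(1-P_{ii})^2\le N(1-\tau)$, this gives
$$\|(P-I)R\|_F\le(\sqrt2+2/99)\sqrt{N(1-\tau)}.$$
The multiple of the identity closest to $R$ in Frobenius norm is $fI$. Moreover $R-\frac1{1-w}I=\frac{w}{1-w}(P-I)R$ and $1/|f|\le1+r$. Hence
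$$\|Y\|_F=\frac{\|R-fI\|_F}{\theta|f|}\le\frac{(1+r)r}{(1-r)\theta}\|(P-I)R\|_F\le\frac{3r}{2\theta}\sqrt{N(1-\tau)}.$$
So Proposition \ref{det} applies with $\sigma\le3rs/(2\theta)\le1/50$, and \eqref{zeros} is at most $19\cdot3^{-q}$.

Suppose that $F$ has no zero in $|w|\le r_0$. The Schwarz--Pick inequality gives
$$|b-\tau|\le|w||1-\tau b|\le|w|(1-\tau^2+|b-\tau|).$$
Since $s^2\ge2(1-\tau)\theta$, on $|w|=r_0$ we obtain
$$|b-\tau|\le\frac{2(1-\tau)r_0}{1-r_0}\le2(1-\tau)r\le\frac{s}{75}.$$
Write \eqref{subord} as $(\lambda-\tau)w=\theta+w(b-\tau-\theta b)$. By Rouch\'e's theorem it has a solution in $|w|<r_0$ as soon as $|\lambda-\tau|>\theta/r_0+s/75+\theta$. Therefore every eigenvalue satisfies
$$|\lambda-\tau|\le\theta/r_0+s/75+\theta\le84s+113\theta\le84s+57\eta.$$
The bound on $\rho(A)$ follows from $84s\le1-\tau+42^2\eta$.

(ii) Take $r_0=\alpha$ and $r=(1+\alpha)/2$, so that $1-r\ge150\sqrt\eta$. If $|\lambda|\ge1/\alpha$, the map $w\mapsto(\theta+(1-\theta)wb(w))/\lambda$ sends the disc $|w|\le\alpha$ into itself, so \eqref{subord} has a solution there by Brouwer's theorem. It is thus enough to bound \eqref{zeros}.

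We apply Proposition \ref{det} to $I-\Pi$ and $-Y$, which give the same determinant $F$. Since $\|P^i\|_F\le\sqrt N$ for all $i$, on $|w|=r$ we have $\|R\|_F\le\sqrt N/(1-r)$. By Parseval's identity, the average of $\|R\|_F^2$ on this circle is at most $N/(1-r)$. Also $\|Y\|_F\le\|R\|_F/(\theta|f|)\le3\|R\|_F$. Hence
$$50\sigma\le\frac{(1-r)\|R\|_F}{\sqrt N}\le1,$$
and $\E|F-1|^q\le3^{-q}(50\sigma)^2$ has average at most $3^{-q}(1-r)$. As $r-r_0=1-r$, the bound \eqref{zeros} is at most $2\cdot3^{-q}$.
\end{proof}

\section{Results on the spectral value iteration algorithm}

The setting is that of \cite{Liu,Maran}:
\begin{itemize}
\item $P_\mu$ is the stochastic $N\times N$ matrix of a fixed policy $\mu$, and $\underline c_\mu\in\R^N$ is its cost vector.
\item $U_K\in\R^{N\times K}$ has orthonormal columns, and $A:=U_K^TP_\mu U_K$.
\item The iterates are
$$\tilde V_\mu^{(0)}=0,\qquad\tilde V_\mu^{(k+1)}=U_K^T\underline c_\mu+\alpha A\tilde V_\mu^{(k)}.$$
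\end{itemize}
We say that the algorithm \emph{converges} if the iterates have a limit for every cost vector. They are the partial sums of $\sum_i(\alpha A)^iU_K^T\underline c_\mu$, and $U_K^T$ is onto, so this happens exactly when $\alpha\rho(A)<1$. Proposition \ref{worst} then reads as follows.

\begin{prop}\label{all}
Fix $K<N$. The algorithm converges for all $P_\mu$ and all $U_K$ if and only if $\alpha<2/(1+\sqrt N)$. For a given $P_\mu$, it converges for all $U_K$ and all $\alpha<1$ if and only if $P_\mu$ is doubly stochastic.
\end{prop}

A spectral choice of the basis does not prevent divergence. For $N=4$ and $P_\mu=\one e_1^T$, the vector $U_1=(3,1,1,1)^T/\sqrt{12}$ is the leading eigenvector of both $P_\mu+P_\mu^T$ and $P_\mu P_\mu^T+P_\mu^TP_\mu$. It gives $A=3/2$, and with $\underline c_\mu=\one$ the iterates diverge for $\alpha\ge2/3$.

To measure how common such subspaces are, let $U_K$ be uniform and define
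$$p(N,K,\alpha):=\sup_{P_\mu}\ \PP(\text{the algorithm does not converge}),$$
where the supremum is over all stochastic $N\times N$ matrices.

\begin{thm}\label{main}
For $1\le K<N$ and $0<\alpha<1$, put
$$\Gamma:=\begin{cases}\min\Big\{\sqrt{(1-\alpha)N},\ \dfrac{(1-\alpha)N}{K}\Big\}&\text{if }K\le N/2,\\[3mm]
\min\Big\{(1-\alpha)\sqrt N,\ \dfrac{(1-\alpha)^2N}{N-K}\Big\}&\text{if }K>N/2.\end{cases}$$
Then
$$p(N,K,\alpha)\le19\cdot3^{-\Gamma/10^5}.$$
Conversely, there are absolute constants $C$ and $N_0$ such that, for $N\ge N_0$ and $\alpha\ge1/2$,
$$p(N,K,\alpha)\ge e^{-C(1+\Gamma)}.$$
In particular, let $N\to\infty$, with $K$ and $\alpha\in[1/2,1)$ depending on $N$. If $K\le N/2$, then $p\to0$ if and only if $K=o((1-\alpha)N)$. If $K>N/2$, then $p\to0$ if and only if $N-K=o((1-\alpha)^2N)$.
\end{thm}
\begin{proof}
Put $\varepsilon=1-\alpha$ and $d=\min\{K,N-K\}$. Let $n=\varepsilon N$ if $K\le N/2$, and $n=\varepsilon^2N$ otherwise. Then $\Gamma=\min\{\sqrt n,n/d\}$. Since $\Gamma\to\infty$ exactly when $n/d\to\infty$, the last assertions follow from the two bounds.

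\medskip\noindent\emph{Upper bound.} Let $q=\Gamma/10^5$. If $q<2$ the bound exceeds $1$. Otherwise $d\le n/\Gamma\le N/10$, and $q(d+q)\le n/300^2$. For $K\le N/2$, Proposition \ref{spectrum}(i) gives $\alpha\rho(A)\le(1-\varepsilon)(1+\varepsilon)<1$ with the required probability. For $K>N/2$ we have $300\sqrt\eta\le\varepsilon$, and Proposition \ref{spectrum}(ii) applies.

\medskip\noindent\emph{Lower bound.} Below, $C$ denotes absolute constants that may change from line to line, and $m_0$ is a large absolute constant. Choose an integer $m$ with
$$\max\{\varepsilon N,\,2d-1,\,m_0\}\le m\le N-1.$$
Let $P_\mu$ be the chain in which the states $2,\dots,m+1$ move to state $1$, and all other states are absorbing.

Let $G$ be an $N\times d$ Gaussian matrix with rows $\gamma_i\in\R^d$, and put
$$\gamma:=\gamma_1,\qquad h:=\frac1{\sqrt m}\sum_{i=2}^{m+1}\gamma_i,\qquad W:=\sum_{i=2}^{m+1}\gamma_i\gamma_i^T+\varepsilon\sum_{i>m+1}\gamma_i\gamma_i^T,$$
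$$u:=\sqrt m\,\gamma^TW^{-1}h,\qquad v:=\gamma^TW^{-1}\gamma.$$
We claim that there is an absolute constant $B\ge1$, independent of $m_0$, such that for $\sqrt d\le x\le m$,
\begin{equation}\label{event}
\PP\bigg(u\ge\frac{x}{B\sqrt m},\ \ v\le\frac{B(d+x)}{m}\bigg)\ge e^{-C\nu},\qquad\nu:=\min\{x,x^2/d\}\ge1.
\end{equation}

By an orthogonal transformation of the rows $2,\dots,m+1$, we can write $W=W_0+hh^T$, where $W_0,h,\gamma$ are independent. Here $W_0$ is the sum of $\varepsilon\sum_{i>m+1}\gamma_i\gamma_i^T$ and the Gram matrix of an $(m-1)\times d$ Gaussian matrix. The singular values of an $a\times d$ Gaussian matrix, $a\ge d$, lie within $\sqrt d+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ \cite[Theorem II.13]{DS}. Apply this with $t=3$ to the $(m-1)\times d$ matrix and to $G$. For $m_0$ large, the spectrum of $S:=mW_0^{-1}$ then lies in $[1/25,25]$ with probability at least $1/2$. Fix such a $W_0$.

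Let $\ell=\sqrt{\max\{d,x\}}$, so that $\ell\sqrt\nu=x$. The event $\ell/2\le\|h\|_2\le2\ell$ has probability at least $e^{-C\nu}$. If $d\ge x$, this holds because $\PP(d/4\le\chi_d^2\le4d)$ is bounded below. If $d<x$, then $\nu=\ell^2$, and it suffices that the first coordinate of $h$ lie in $[\ell/2,\ell]$ and that the others have squared norm at most $2d$.

Given such an $h$, we have $\|Sh\|_2\ge\ell/50$. With probability at least $e^{-C\nu}$, the component of $\gamma$ along $Sh$ lies in $[50\sqrt\nu,51\sqrt\nu]$ and the orthogonal part has squared norm at most $2d$. Then $\gamma^TSh\ge x$, while $\gamma^TS\gamma$ and $h^TSh$ are at most $10^5(d+x)$. By the Sherman--Morrison formula,
$$u=\frac{\gamma^TSh/\sqrt m}{1+h^TSh/m},\qquad v\le\frac{\gamma^TS\gamma}{m}.$$
As $d+x\le2m$, this proves \eqref{event}.

Suppose first that $K\le N/2$. Take $m=\max\{\lceil n\rceil,2d-1,m_0\}$ and $U_K=G(G^TG)^{-1/2}$. Then $\det(I-\alpha A)$ has the sign of
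$$\det\big(G^T(I-\alpha P_\mu)G\big)=\det\big(W+(\varepsilon\gamma-\alpha\sqrt m\,h)\gamma^T\big)=(1+\varepsilon v-\alpha u)\det W.$$
Choose $x=3B(1+2B)\sqrt m$, which lies in $[\sqrt d,m]$ for $m_0$ large. On the event in \eqref{event}, $\alpha u>1+2B\ge1+\varepsilon v$. So the determinant is negative, and $A$ has a real eigenvalue larger than $1/\alpha$.

Suppose now that $K>N/2$. Take $m=N-1$, so that $P_\mu=\one e_1^T$, and let the columns of $U_K$ span the orthogonal complement of the range of $G$. The matrix $A$ has rank at most one, and has the eigenvalue
$$e_1^TU_KU_K^T\one=1-\gamma^T(W+\gamma\gamma^T)^{-1}(\gamma+\sqrt m\,h)=\frac{1-u}{1+v}.$$
Replacing $\gamma$ by $-\gamma$ shows that this has the law of $(1+u)/(1+v)$, which exceeds $1/\alpha$ when $\alpha u>\varepsilon+v$. Choose $x=8B^2(\sqrt n+\sqrt d)$. For $N_0$ large, $x$ lies in $[\sqrt d,m]$, and on the event in \eqref{event}
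$$\sqrt m\,(\varepsilon+v)\le\sqrt n+B\sqrt d+\frac{Bx}{\sqrt m}\le\frac{x}{8B}+\frac{Bx}{\sqrt m}<\frac{x}{2B}\le\sqrt m\,\alpha u.$$

In both cases $p\ge e^{-C\nu}$ with $x\le C(\sqrt n+\sqrt d)$. If $n\le d$ this gives $\nu\le C$, and if $n>d$ it gives $\nu\le C\Gamma$.
\end{proof}

We have not optimized the constants, and those of the two bounds do not match. Like the statement in \cite{Maran}, the theorem concerns convergence and not the accuracy of the limit. A subspace computed from $P_\mu$ may also be one of the exceptions, as in the example above.

Finally, \cite{Maran} asserts that the projection leaves the asymptotic speed of convergence unchanged. By Gelfand's formula, the asymptotic factor per iteration is
$$\lim_k\|(\alpha A)^k\|_2^{1/k}=\alpha\rho(A),$$
against $\alpha$ for ordinary value iteration. By Proposition \ref{worst}, its largest value over all subspaces is $\alpha\,\omega(P_\mu)$. Its typical value follows from Proposition \ref{spectrum}(i), with $q\to\infty$ slowly: if $K=o(N)$, then
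$$\alpha\rho(A)-\alpha\,\frac{\tr P_\mu}{N}\longrightarrow0$$
in probability, uniformly in $P_\mu$. On most subspaces, therefore, the factor $\alpha$ is multiplied by the average probability of remaining in the same state, up to a vanishing error.

\end{document}
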